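\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ai}{Ai}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bs}{\boldsymbol{\sigma}}

\begin{document}

\title{Lee--Yang zeros of the spherical spin glass model}
\author{Claude}
\date{Autonomous unpublished manuscript}
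\maketitle

\begin{abstract}
We study the zeros, in the complex external field $h$, of the partition function of the 2-spin spherical Sherrington--Kirkpatrick model with Gaussian disorder, at a fixed temperature $T$ as the dimension $N$ grows. For $T>1$ we prove that, with probability tending to one, every zero is purely imaginary, as it is for an Ising ferromagnet. For $T<1$ this property fails, and the smallest zero off the imaginary axis has modulus of order exactly $N^{-1/6}$ in probability. At every $T>0$ we find the limiting free energy for almost every complex field, and the limiting density of the zeros. For $T<1$, a number of zeros proportional to $N$ fill two explicit lobes which meet at the origin. We also find the density on all scales between $N^{-1/6}$ and $1$. The proofs use a contour integral for the partition function. Inside the lobes the limiting exponent has no usable saddle point, and we create one by making a single component of the field vector complex.
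\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

\subsection{The model and the question}

Let $\omega_N$ be the uniform probability measure on the sphere $\|\bs\|=\sqrt N$ in $\R^N$. At temperature $T=1/\beta$, the 2-spin spherical Sherrington--Kirkpatrick (SSK) model with coupling matrix $M$, field vector $\bg$ and field strength $h$ has the partition function
\begin{equation}
\cZ_N(h)=\int \exp\Big(\frac\beta2\,\bs\cdot M\bs+\beta h\,\bg\cdot\bs\Big)\,\dd\omega_N(\bs).
\end{equation}
This is an even entire function of $h$, so we can write
\[
\cZ_N(h)=Z_N(w),\qquad w=h^2,
\]
with $Z_N$ entire. A disorder sample has the \emph{Lee--Yang property} if all zeros of $\cZ_N$ are purely imaginary. Since $Z_N>0$ on $[0,\infty)$, this says that all zeros of $Z_N$ are real. The couplings have both signs, so the theorem of Lee and Yang \cite{LY} gives no reason to expect the property.

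Our question comes from comparing two computations of Baik, Collins-Woodfin, Le Doussal and Wu \cite{BCLW}, both for real $h$ and $T<1$. When $h\sim N^{-1/2}$, they find that the system responds like one Ising spin in a Gaussian background. The field then enters through a Gaussian factor and the factor
\begin{equation}\label{eq:cosh}
\cosh\big(\beta|n_1|\sqrt{N(1-T)}\,h\big),
\end{equation}
where $n_1$ is the component of $\bg$ along the top eigenvector of $M$ \cite[Section 8.6]{BCLW}. The zeros of this factor are imaginary and have spacing of order $N^{-1/2}$. On the other hand, their free energy for $h=O(1)$ continues analytically through $h=0$, and shows no sign of zeros there. Where are the zeros of $\cZ_N$? In particular, up to what field strength do they stay on the imaginary axis?

\subsection{Assumptions on the disorder}

We work in the setting of \cite{BCLW}. The matrix $M$ belongs to the Gaussian orthogonal ensemble (GOE), with $\Var M_{ij}=(1+\delta_{ij})/N$, and $\bg$ is an independent standard Gaussian vector. The eigenvalues of $M$ are $\lambda_1\ge\dots\ge\lambda_N$. The coordinates $n_1,\dots,n_N$ of $\bg$ in a corresponding orthonormal eigenbasis are independent standard Gaussians, independent of the eigenvalues. The temperature is fixed as $N\to\infty$, and zeros are counted with multiplicity.

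Our results on zeros also hold for the uniform field $(1,\dots,1)$. Indeed, by rotation invariance, its zero set has the law of the zero set for $\bg$ multiplied by $\|\bg\|/\sqrt N$, and this factor tends to $1$.

\subsection{Summary of prior research}

The model and its contour integral go back to Kosterlitz, Thouless and Jones \cite{KTJ}. Baik and Lee \cite{BL} used the integral to find the fluctuations of the free energy at $h=0$. The scale $h\sim N^{-1/6}$ was identified at zero temperature by Fyodorov and Le Doussal \cite{FL}, and fluctuations on this scale are studied in \cite{Kiv,BCLW,LSfield}. Collins-Woodfin \cite{CW} proved the results of \cite{BCLW} on the overlap with a field of size $N^{-1/2}$, and Collins-Woodfin and Le \cite{CWL} treat weak fields near $T=1$. In all of these works the field is real.

For ferromagnetic spherical models, Kurtze and Fisher \cite{KF} found that the limiting zeros lie on the imaginary axis. For spin glasses, the physics literature finds two-dimensional densities of field zeros in random energy models \cite{MP,Tak} and on the Bethe lattice \cite{MMNOS}. Obuchi and Takahashi \cite{OT} applied the replica method to the temperature zeros of spherical spin glasses. They remark that the method could be applied to a complex field, but treat only the temperature.

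The closest rigorous works concern complex $\beta$ at $h=0$. Bencs, Huang, Lee, Liu and Regts \cite{BHLLR} obtain zero-free discs for mean-field spin glasses. Klimovsky and Nguyen \cite{KN} determine the phase diagram and the limiting density of the temperature zeros of the SSK model. Their results concern the macroscopic scale, and the temperature zeros obey no analogue of the Lee--Yang theorem. We know of no earlier result, rigorous or heuristic, on the field zeros of the SSK model. Two of our results, Theorems \ref{thm:LY} and \ref{thm:first}, are sensitive to a single misplaced zero and so cannot be read off from a limiting density.

\subsection{Method of analysis}

In the variable $s$ given by $z=s+1/s$, we show that the best contour for the limiting exponent is a circle, for every complex $w$. (The corresponding ellipses in $z$ are used at high temperature in \cite{KN}.) When the best radius is less than $1$, the circle passes through a saddle point. Near the real $w$ axis the integral can be a sum of two conjugate terms, and comparing their moduli forces the zeros to be exactly real. This is the classical Hermite--Biehler mechanism.

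When the best radius is $1$, the contour is pressed against the spectrum and the integral oscillates, so cancellation has to be excluded. The same obstacle arises in \cite{KN}. It is overcome there by a local limit at a bulk point and a Remez inequality in one eigenvalue. We also vary a single disorder variable, but in a different way. We replace one weight $n_j^2$ by a large complex number, chosen to create a saddle point next to the spectrum. The modified integral can be evaluated, and potential theory carries the lower bound back to typical real values of $n_j^2$. No local limit in the bulk is needed, and the argument works on every scale $|h|\gg N^{-1/6}$. As in \cite{KN}, we pass from the free energy to the zeros by compactness of subharmonic functions.

\subsection{Organization of the paper}

Section \ref{sec:high} describes the results. Sections \ref{sec:contour} and \ref{sec:rmt} collect the facts that we need on the contour integral and on random matrices. Sections \ref{sec:LY}, \ref{sec:micro} and \ref{sec:macro} treat the different regimes, and in each of them the theorems are stated after the analysis that proves them. The appendices contain three lemmas from complex analysis.

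\section{Highlights of the results}\label{sec:high}

\subsection{Results for the location of the zeros}

The answer involves the compact set
\begin{equation}\label{eq:D}
D_T=\big\{w=-2+T(2\cos\varphi+\mu e^{\ii\varphi})\ :\ |\varphi|\le\pi,\ \ 0\le\mu\le2(\beta\cos\varphi-1)\big\}.
\end{equation}
It is empty for $T>1$ and equals $\{0\}$ for $T=1$. For $T<1$ it is shaped like a drop, with its round end at $0$ and its tip at $-2(1-T^2)$. The set $\{h:h^2\in D_T\}$ then consists of two lobes around the imaginary axis, which are tangent to the diagonals at the origin. As $T\to0$ the lobes tend to the region $|1+h^2|\le1$, bounded by the lemniscate of Bernoulli. Table \ref{tab} lists the regimes.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|l|c}
Case & Zeros of $\cZ_N$ & Theorem\\
\hline
$T>1$, all $h\in\CC$ & all imaginary & \ref{thm:LY}\\
$T\le1$, $h^2$ outside a neighborhood of $D_T$ & all imaginary & \ref{thm:LY}\\
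$T<1$, $|h|\ll N^{-1/6}$ & all imaginary & \ref{thm:micro}\\
$T<1$, $|h|\sim N^{-1/6}$ & the first non-imaginary zero appears & \ref{thm:first}\\
$T<1$, $N^{-1/6}\ll|h|\ll1$ & density $\frac{N|h|^2}{2\pi T(1-T)}$ on $|\im h|>|\re h|$ & \ref{thm:meso}\\
$T<1$, $h^2\in D_T$ & planar density of order $N$ & \ref{thm:macro}
\end{tabular}
\caption{The zeros in the various regimes. The first three rows hold with probability tending to one. The fourth is a tightness statement, and the last two are limits in probability.}
\label{tab}
\end{table}

Thus the Lee--Yang property holds throughout the paramagnetic phase and fails throughout the spin glass phase. In the latter, the smallest modulus $h_N^*$ of a non-imaginary zero satisfies
\[
\lim_{K\to\infty}\liminf_{N\to\infty}\PP\big(K^{-1}\le N^{1/6}h_N^*\le K\big)=1 .
\]

\subsection{Results for the free energy and the density}

Define
\begin{equation}\label{eq:G}
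G(s;w)=\beta\Big(s+\frac1s\Big)+\beta ws-\frac{s^2}2+\log s,\qquad
\Gamma(w)=\min_{0<r\le1}\ \max_{|s|=r}\ \re G(s;w).
\end{equation}
Lemma \ref{lem:minimax} solves this problem. The optimal point $s(w)$ is unique, except that for real $w$ it is unique only up to conjugation. It is a root of a cubic when $w\notin D_T$, and it equals $e^{-\ii\varphi}$ in the coordinates of \eqref{eq:D} when $w\in D_T$. Theorem \ref{thm:macro} shows that, for every $T>0$ and every $w\notin\R\cup\partial D_T$,
\begin{equation}\label{eq:Psi}
\frac1N\log|Z_N(w)|\to\Psi(w):=\frac12\big(\Gamma(w)-1-\log\beta\big)\qquad\text{in probability.}
\end{equation}
It also shows that the counting measure of the zeros of $Z_N$, divided by $N$, converges to
\begin{equation}\label{eq:nu}
\nu_T=\frac1{4\pi}\,\dd\mu\,\dd\varphi\,\Big|_{D_T}\ +\ \frac\beta{2\pi}\,|\im s(w)|\,\dd w\,\Big|_{\R}.
\end{equation}
The planar part is uniform in the coordinates $(\mu,\varphi)$. Each zero in $w$ gives two zeros in $h$, so for $T<1$ the planar part accounts for
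\[
\frac2\pi\Big(\sqrt{\beta^2-1}-\arccos T\Big)N
\]
zeros of $\cZ_N$ off the imaginary axis, to leading order.

\section{Contour integral representation}\label{sec:contour}

\subsection{The partition function}

By \cite[Lemma 3.1]{BCLW}, for $N\ge3$ and $\gamma>\lambda_1$,
\begin{equation}\label{eq:contour}
Z_N(w)=\frac{C_N}{2\pi\ii}\int_{\gamma+\ii\R}e^{\frac N2\cG(z;w)}\,\dd z,\qquad \cG(z;w)=\beta z-L_N(z)+\beta w\,m_N(z),
\end{equation}
where the logarithms below are principal and
\[
L_N(z)=\frac1N\sum_{i=1}^N\log(z-\lambda_i),\qquad m_N(z)=\frac1N\sum_{i=1}^N\frac{n_i^2}{z-\lambda_i}.
\]
The constant $C_N>0$ is explicit, and $\log C_N=-\frac N2(1+\log\beta)+O(\log N)$. The formula is stated in \cite{BCLW} for $w\ge0$. It extends to $w\in\CC$ because both sides are entire. The factor $e^{N\beta z/2}$ lets us bend the ends of the contour to the left.

Put $z=s+1/s$ with $0<|s|<1$. For the semicircle law, the analogues of $L_N(z)$ and $m_N(z)$ are $s^2/2-\log s$ and $s$. Hence the analogue of $\cG$ is the function $G$ of \eqref{eq:G}. We write $\cG[s]=\cG(s+1/s;w)$.

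Consider a loop in the unit disc which is star-shaped about $0$ and whose image in the $z$ plane surrounds the spectrum. Let $-t_0$ be the point where it meets the negative axis. The contour in \eqref{eq:contour} can be replaced by this loop together with the two sides of the cut $[-t_0,0)$. We call these two sides the \emph{tails}.

\subsection{The limiting exponent}

\begin{definition}
A point $s=rx$, with $0<r\le1$ and $|x|=1$, is \emph{admissible} for $w$ if the numbers
\[
a:=-sG'(s;w),\qquad \mu:=\frac{2\beta}r\re x-1-r^2-a
\]
are real and nonnegative, and $a(1-r)=0$.
\end{definition}

The definition of $a$ can be rewritten as
\begin{equation}\label{eq:W}
w=W(s)-\frac{Ta}s,\qquad W(s):=\frac{(1-s^2)(1-Ts)}{s^2}.
\end{equation}
Every admissible point has $\re x>0$, because $\mu\ge0$.

\begin{lemma}\label{lem:minimax}
Every $w\in\CC$ has an admissible point $s=s(w)=rx$. It satisfies $\Gamma(w)=\re G(s;w)$, $\mu\im x=-\beta r\im w$, and
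\begin{equation}\label{eq:circle}
\re G(ry;w)=\Gamma(w)-\frac\mu2|y-x|^2-r^2(\re y-\re x)^2\qquad\text{for }|y|=1 .
\end{equation}
It is unique, and continuous at $w$, if $\mu>0$. It is unique up to conjugation if $\mu=0$. Finally, $r=1$ if and only if $w\in D_T$, and then $x=e^{-\ii\varphi}$ and $\mu$ are the parameters in \eqref{eq:D}.
\end{lemma}

\begin{proof}
For $r>0$ put $q=\beta(1/r+(1+\bar w)r)$. For $|y|=1$ we have
\[
\re G(ry)=\re(\bar qy)-r^2(\re y)^2+r^2/2+\log r .
\]
Let $|x|=1$, and let $a$ and $\mu$ be real numbers with $a+\mu=2\beta r^{-1}\re x-1-r^2$. A direct computation shows that the equation $sG'(s)=-a$ at $s=rx$ is equivalent to
\begin{equation}\label{eq:q}
q=\mu x+2r^2\re x .
\end{equation}
The imaginary part of \eqref{eq:q} is $\mu\im x=-\beta r\im w$. Substituting \eqref{eq:q} in the preceding display gives \eqref{eq:circle}, with $\re G(s)$ in place of $\Gamma(w)$.

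Let $\Lambda(r)=\max_{|s|=r}\re G$. This is a convex function of $\log r$ by the three circles theorem, and it tends to $\infty$ as $r\to0$. Suppose first that $w\notin\R$. Then $\im q\ne0$, so for each $r$ there is a unique $\mu>0$ for which $x=\re q/(\mu+2r^2)+\ii\im q/\mu$ has modulus $1$. This pair solves \eqref{eq:q} and depends smoothly on $r$. Hence $rx$ is the maximizer on its circle, and $r\Lambda'(r)=-a$. A minimizer of $\Lambda$ on $(0,1]$ therefore gives an admissible point. By \eqref{eq:W}, the admissible pairs $(w,s)$ with $w$ in a compact set form a compact set. Taking limits gives existence for real $w$.

Conversely, an admissible point maximizes $\re G$ on its circle. So $-a$ is a subgradient of $\Lambda$ with respect to $\log r$, and $r$ minimizes $\Lambda$ on $(0,1]$. The minimizer is unique. Otherwise $\Lambda$ would be constant on an interval, and infinitely many circles would carry a critical point of $G$, whereas $G'$ has at most three zeros. The uniqueness of $s$ now follows from \eqref{eq:circle}, and its continuity from compactness. For $r=1$, equation \eqref{eq:q} and the inequalities $a,\mu\ge0$ are the description \eqref{eq:D}.
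\end{proof}

We record three consequences.

\paragraph{Real $w$.} For $0<r<1$ we have $W'(r)=-T(2\beta/r-1-r^2)/r^2$. Listing the real admissible points, we find that $s(w)$ is real exactly when $w\in[w_*,\infty)$, where
\begin{equation}\label{eq:wstar}
w_*=\begin{cases}W(r_*)<0,\quad\text{with } r_*(1+r_*^2)=2\beta,\ \ r_*\in(\beta,1), & T>1,\\ -2(1-T), & T\le1.\end{cases}
\end{equation}

\paragraph{The tails.} For $0<t\le t_0\le r=|s(w)|$,
\begin{equation}\label{eq:tail}
\re G(-t;w)\le\max\{\re G(-t_0;w),\,\Gamma(w)-\beta\}-\beta(1/t-1/t_0).
\end{equation}
To see this, consider $\re G(-t)+\beta/t=-\beta(1+\re w)t-t^2/2+\log t$. If $\re w\le-1$, it increases with $t$. Otherwise it is at most $\log r$, which is the mean of $\re G$ on the circle $|s|=r$ and hence at most $\Gamma(w)$. Since $|\dd z|\le|\dd(1/t)|$ on the tails, the last term in \eqref{eq:tail} makes their integrals converge.

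\paragraph{Small $w$, for $T<1$.} At $w=0$ we have $s=1$, $a=0$ and $\mu=2(\beta-1)>0$. Write $s=e^{-p}$. Then
\begin{equation}\label{eq:Gp}
G(e^{-p};w)=\Gamma(0)+\beta w+(\beta-1)p^2-\beta wp+O(|p|^3+|w||p|^2).
\end{equation}
At the admissible point, \eqref{eq:W} reads $w=2(1-T)p-Ta+O(|p|^2+a|p|)$, where $\re p\ge0$, $a\ge0$ and $a\re p=0$. Thus, as $w\to0$,
\begin{equation}\label{eq:small}
p=\frac{(\re w)_++\ii\im w}{2(1-T)}+O(|w|^2),\qquad a=\beta(-\re w)_++O(|w|^2),
\end{equation}
\begin{equation}\label{eq:Psismall}
\Psi(w)=\Psi(0)+\frac\beta2\re w+\frac{(\im w)^2-(\re w)_+^2}{8T(1-T)}+O(|w|^3).
\end{equation}

\subsection{The Laplacian of the limiting free energy}

\begin{lemma}\label{lem:laplace}
In the sense of distributions, $\frac1{2\pi}\Delta\Psi=\nu_T$.
\end{lemma}

\begin{proof}
The function $\Gamma$ is Lipschitz. Let $w\notin\R$, and let $\tilde s$ maximize $\re G(\cdot\,;w')$ on the circle of radius $|s(w)|$. Then $\Gamma(w')\le\Gamma(w)+\beta\re((w'-w)\tilde s)$, and $\tilde s\to s(w)$ as $w'\to w$. Exchanging $w$ and $w'$ gives the opposite bound. So $\Gamma$ is $C^1$ off $\R$, and its gradient, viewed as a complex number, is $\beta\overline{s(w)}$.

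Off $\R\cup D_T$, the point $s(w)$ is a critical point of $G$, and it is nondegenerate by \eqref{eq:circle}. Hence it is holomorphic in $w$, and $\Gamma$ is harmonic. In $D_T\setminus\R$ the gradient is $\beta e^{\ii\varphi}$. With $w=w_1+\ii w_2$, formula \eqref{eq:D} gives $\dd w_1\wedge\dd w_2=T^2(\mu+2\sin^2\varphi)\,\dd\mu\wedge\dd\varphi$ and
\[
\Delta\Gamma\,\dd w_1\wedge\dd w_2=\beta(\dd\cos\varphi\wedge\dd w_2+\dd w_1\wedge\dd\sin\varphi)=\dd\mu\wedge\dd\varphi .
\]
The gradient is continuous across the smooth curves $\partial D_T\setminus\R$, so they carry no mass. Now apply Green's formula on $\{|w_2|>\epsilon\}$ and let $\epsilon\to0$. The derivative $\partial_{w_2}\Gamma=-\beta\im s$ has the sign of $w_2$, so the boundary terms converge to the measure $2\beta|\im s(w)|\,\dd w$ on $\R$.
\end{proof}

\section{Results from random matrices}\label{sec:rmt}

\subsection{Notation and known results}

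We write a.a.s.\ for ``with probability tending to one''. The constants $c,C>0$ do not depend on $N$, and $A\asymp B$ means $cB\le A\le CB$. Let $\sigma_{sc}$ be the semicircle law on $[-2,2]$. Put $F(\lambda)=\sigma_{sc}([\lambda,\infty))$ and $\cN(\lambda)=\#\{i:\lambda_i\ge\lambda\}$, and let $d_j=\lambda_1-\lambda_j$. We use the following facts.
\begin{itemize}
\item[(S)] Almost surely, $\lambda_1\to2$, $\lambda_N\to-2$, and both $\frac1N\sum\delta_{\lambda_i}$ and $\frac1N\sum n_i^2\delta_{\lambda_i}$ converge weakly to $\sigma_{sc}$. (These are classical. The last follows from the third by conditioning on the eigenvalues.)
\item[(R1)] A.a.s., $\sup_\lambda|\cN(\lambda)-NF(\lambda)|\le N^{1/10}$ \cite{EYY}.
\item[(R2)] The pair $N^{2/3}(\lambda_1-2,\lambda_2-2)$ converges in law to a pair of almost surely distinct points \cite{RRV}. The same holds for $-M$.
\item[(R3)] The variable $N^{1/3}\big(\frac1N\sum_{j\ge2}d_j^{-1}-1\big)$ converges in law \cite[Section 6]{LS}.
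\item[(R4)] Let $\cN''$ be the counting function of the $N\times N$ Gaussian unitary ensemble with entry variance $1/N$. Then $\sup_\lambda|\E\cN''(\lambda)-NF(\lambda)|\le C$ \cite{GT}.
\item[(R5)] Let $\cN'$ be the counting function of an $(N+1)\times(N+1)$ GOE matrix which is independent of $M$ and has the same entry variances. There is a coupling with $|\cN+\cN'-2\cN''|\le1$ \cite{FR}.
\end{itemize}

\subsection{Counting functions}

Following \cite{LS}, we use (R5) to transfer estimates from the unitary ensemble. Its eigenvalues form a determinantal process, so $\Var\cN''\le\E\cN''$. Cauchy interlacing gives $|\E\cN'-\E\cN|\le1$. Therefore
\[
|\E\cN-NF|\le C,\qquad \Var\cN\le\Var(\cN+\cN')\le C(1+NF).
\]
The sum $\sum_{\lambda_i\ge\lambda}(n_i^2-1)$ is centered and has variance $2\E\cN(\lambda)$. Hence the functions $A=\cN/N-F$ and $\tilde A(\lambda)=\frac1N\sum_{\lambda_i\ge\lambda}n_i^2-F(\lambda)$ satisfy
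\begin{equation}\label{eq:count}
\E|A(\lambda)|+\E|\tilde A(\lambda)|\le\frac CN\big(1+N|2-\lambda|^{3/2}\big)^{1/2}.
\end{equation}

\subsection{Special sums}

\begin{lemma}\label{lem:sums}
For each $\epsilon>0$ there is a $K$ such that, for large $N$, with probability at least $1-\epsilon$,
\begin{equation}\label{eq:sums}
K^{-1}\le|n_1|\le K,\qquad\Big|\frac1N\sum_{j\ge2}\frac1{d_j}-1\Big|\le KN^{-1/3},\qquad\sum_{j\ge2}\frac{1+n_j^2}{d_j^2}\le KN^{4/3}.
\end{equation}
\end{lemma}

\begin{proof}
In view of (R3), only the last bound needs proof. Let $\xi_j=N^{2/3}(\lambda_j-2)$. Since $\E\#\{j:\xi_j\ge-t\}\le C(1+t)^{3/2}$ for $t\ge0$, we have $\E\sum_j(1+n_j^2)(1+|\xi_j|)^{-2}\le C$. For $j\ge2$,
\[
\frac{1+|\xi_j|}{\xi_1-\xi_j}\le1+\frac{1+|\xi_1|}{\xi_1-\xi_2},
\]
and the right side is tight by (R2).
\end{proof}

The next lemma compares $\cG$ with $G$ close to the spectrum. It loses no power of $N$, which is what lets us reach the exact scale $N^{-1/6}$. Let $\rho=\rho_N\in(0,1]$ satisfy $R:=N\rho^3\to\infty$. Set
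\begin{equation}\label{eq:U}
\eta=R^{-1/24},\qquad\cU=\{s\ne0:1-|s|\ge\eta^2(\rho+|1-s|)\},\qquad J=\{\lambda\in\R:|\lambda|\le2+\eta^4\rho^2/8\}.
\end{equation}

\begin{lemma}\label{lem:approx}
For $s\in\cU$, $z=s+1/s$ and $\lambda\in J$,
\begin{equation}\label{eq:dist}
|z-\lambda|\ge c\eta^4(\rho^2+|2-\lambda|).
\end{equation}
A.a.s., the spectrum lies in $J$ and, for all $s\in\cU$,
\[
|m_N(z)-s|\le\eta^2\rho,\qquad|L_N(z)-s^2/2+\log s|\le\eta^2\rho^2 .
\]
\end{lemma}

\begin{proof}
For $|y|=1$ we have $|y-s|\ge\eta^2(\rho+|1-s|)$ and $|y-s|\ge|y-1|-|1-s|$. Together these give $|y-s|\ge\frac12\eta^2(\rho+|y-1|)$. If $\lambda=y+\bar y$, then $|y-1|^2=2-\lambda$, and so
\[
|z-\lambda|=|y-s||\bar y-s|/|s|\ge\tfrac14\eta^4(\rho^2+2-\lambda).
\]
The triangle inequality extends this to \eqref{eq:dist}. The spectrum lies in $J$ a.a.s.\ by (R2), since $N^{2/3}\eta^4\rho^2=R^{1/2}\to\infty$. On this event, integration by parts gives
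\[
\sup_{\cU}|m_N(z)-s|\le C\eta^{-8}\Big(|\tilde A(\min J)|+\int_J\frac{|\tilde A(\lambda)|\,\dd\lambda}{(\rho^2+|2-\lambda|)^2}\Big).
\]
By \eqref{eq:count}, $\E|\tilde A(\lambda)|\le CN^{-1/2}(\rho^2+|2-\lambda|)^{3/4}$. So the right side has expectation at most $C\eta^{-8}(N\rho)^{-1/2}=C\eta^4\rho$, and Markov's inequality gives the bound on $m_N$. For $L_N$, integration by parts and (R1) give the bound $C\eta^{-4}N^{-9/10}\log N$. This is enough because $\eta^6\rho^2\ge N^{-2/3}$.
\end{proof}

\section{The Lee--Yang property outside $D_T$}\label{sec:LY}

\subsection{Analysis}

This section is deterministic. We fix a sequence of samples for which the limits in (S) hold. Then $\cG[s]-G(s;w)\to0$ uniformly for $|s|\le1-\epsilon$ and bounded $w$.

Let $V$ be an open set containing $D_T$. Suppose that, along a subsequence, $Z_N$ has a non-real zero $w_N\notin V$. We may assume that $w_N\to w_0\in(\CC\setminus D_T)\cup\{\infty\}$. If $w_0$ is finite, let $s=rx$ be its admissible point, so that $r<1$ and $a=0$. We reach a contradiction in each of four cases, using the lemmas of Appendix \ref{app:saddle}.

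\subsubsection*{One saddle point: $\mu>0$}

Take the circle of radius $r$ as the loop. By \eqref{eq:circle}, $\re G(\cdot\,;w_0)$ has a unique maximum on it, which is nondegenerate and is attained at the critical point $s$. By \eqref{eq:circle} and \eqref{eq:tail}, the left half of the circle and the tails contribute $O(e^{N(\Gamma(w_0)-c)/2})$ for $w$ near $w_0$. On the right half we apply Lemma \ref{lem:saddle}(a) with $\kappa_N=N/2$ and amplitude $\dd z/\dd s=1-s^{-2}\ne0$. It shows that $Z_N$ has no zeros near $w_0$ for large $N$.

\subsubsection*{Two conjugate saddle points: $\mu=0$ and $s\notin\R$}

Here $w_0$ is real. By \eqref{eq:circle}, the maxima on the same circle are at $s$ and $\bar s$, and both are nondegenerate. Since $\partial_wG=\beta s$ is not real, Lemma \ref{lem:saddle}(b) shows that all zeros near $w_0$ are real.

\subsubsection*{A double saddle point: $\mu=0$ and $s\in\R$}

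Here $T>1$, $s=r_*$ and $w_0=w_*$, as in \eqref{eq:wstar}. We have $W'(r_*)=0$ and
\[
k:=\tfrac12W''(r_*)=r_*^{-4}\big(3-2/(1+r_*^2)\big)>0 .
\]
Since $\cG$ is affine in $w$, near $r_*$ we can write
\begin{equation}\label{eq:WN}
\partial_s\cG[s]=\beta Q_N(s)\,(w-W_N(s)),
\end{equation}
where $Q_N\to1$ and $W_N\to W$ are holomorphic and are real on the real axis. By Hurwitz's theorem, $W_N'$ has a unique zero $r_N$ near $r_*$. It is real and tends to $r_*$. Put
\[
\delta=\max\{|w_N-W_N(r_N)|,N^{-2/3}\},\qquad w=W_N(r_N)+\delta v,\qquad s=r_N+\sqrt{\delta/k}\,u .
\]
Then $\delta\to0$. Let $\kappa_N=\frac12N\beta\delta^{3/2}k^{-1/2}$. Integrating \eqref{eq:WN} gives $\frac N2(\cG[s]-\cG[r_N])=\kappa_N\phi_N(u,v)$, where for $|v|<2$
\begin{equation}\label{eq:airy}
|\phi_N(u,v)-(vu-u^3/3)|\le(o(1)+C|s-r_N|)(|u|+|u|^3).
\end{equation}

We next choose the contour. On a small circle $|s-r_*|=\epsilon$, the cubic behavior of $G(\cdot\,;w_*)$ shows that the set $\{\re G<\Gamma(w_*)\}$ consists of three arcs. One of them has endpoints at the angles $\pi/2+O(\epsilon)$ and $5\pi/6+O(\epsilon)$. This arc contains the angle $2\pi/3$. By \eqref{eq:circle}, it also contains the upper intersection point with the circle $|s|=r_*$. We can therefore deform the latter circle into a symmetric loop which leaves $r_N$ along two segments of length $\epsilon$ in the directions $e^{\pm2\pi\ii/3}$, and which satisfies $\re G\le\Gamma(w_*)-c$ elsewhere.

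After division by $\sqrt\delta\,e^{N\cG[r_N]/2}$, the rest of this loop and the tails contribute $O(e^{-cN})$, while $\kappa_N=o(N)$. On the two segments, \eqref{eq:airy} gives $\re\phi_N\le-|u|^3/6$ for large $|u|$, if $\epsilon$ is small. Let $v_N$ be the value of $v$ corresponding to $w_N$. By the choice of $\delta$, we have $|v_N|\le1$, and along a subsequence either $\kappa_N$ has a finite positive limit, or $\kappa_N\to\infty$ and $|v_N|=1$. The Airy case of Lemma \ref{lem:model}, with amplitude $(1-s^{-2})/(1-r_*^{-2})$, shows that $w_N$ is real.

\subsubsection*{Large fields: $w_0=\infty$}

Put $\delta=|w_N|$, $w=\delta v$, $z=\sqrt\delta\,u$ and $\kappa_N=N\beta\sqrt\delta/2$. For $|u|$ bounded below we have $L_N(z)=\log z+O(1/|z|)$ and $m_N(z)=(1+o(1))/z$. Hence
\[
e^{N\cG/2}=\delta^{-N/4}u^{-1/2}e^{\kappa_N\phi_N},\qquad\phi_N(u,v)=u+v/u+o(1)\,(|u|^{-1}+|\log u|).
\]
The Bessel case of Lemma \ref{lem:model} shows that $w_N$ is real.

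\medskip
All four cases are contradictory, and we have proved the following.

\begin{theorem}\label{thm:LY}
Let $T>0$, and let $V\supset D_T$ be open. For every sequence of samples for which the limits in \textup{(S)} hold, all zeros of $Z_N$ outside $V$ are real when $N$ is large. In particular, if $T>1$, then a.a.s.\ every zero of $\cZ_N$ in the complex plane is purely imaginary.
\end{theorem}

\subsection{Susceptibility}

The function $Z_N$ has order at most $1/2$. So, when the Lee--Yang property holds, Hadamard's theorem gives $\cZ_N(h)=\cZ_N(0)\prod_k(1+h^2/y_k^2)$ with $y_k>0$. The susceptibility is then
\[
\frac1h\,\frac{\dd}{\dd h}\,\frac TN\log\cZ_N(h)=\frac{2T}N\sum_k\frac1{h^2+y_k^2}.
\]
It is noted in \cite[Section 8.7]{BCLW} that the large $N$ limit of the susceptibility decreases with $h$. Theorem \ref{thm:LY} shows that for $T>1$, a.a.s., the susceptibility of the sample itself is a completely monotone function of $h^2$.

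\section{Weak external field: $|h|\ll N^{-1/6}$ and $T<1$}\label{sec:micro}

\subsection{Analysis}

Fix $K$ and a sequence $\epsilon_N\to0$. Suppose that for infinitely many $N$ there is a sample satisfying \eqref{eq:sums} for which $Z_N$ has a non-real zero $w_N$ with $|w_N|\le\epsilon_N^2N^{-1/3}$. Put $z=\lambda_1+\zeta$. Up to a term that does not depend on $\zeta$, the exponent $N\cG$ equals
\begin{equation}\label{eq:microG}
-\log\zeta+N\beta\zeta+\frac{\beta wn_1^2}\zeta-\sum_{j\ge2}\log\Big(1+\frac\zeta{d_j}\Big)-\beta w\zeta\sum_{j\ge2}\frac{n_j^2}{d_j(d_j+\zeta)} .
\end{equation}
Set
\[
\delta=\max\{|w_N|,N^{-1}\},\quad\ell=|n_1|\sqrt{\frac\delta{N(1-T)}},\quad\kappa_N=\frac{N(\beta-1)\ell}2,\quad w=\delta v,\quad\zeta=\ell u,
\]
and write \eqref{eq:microG} as $-\log\zeta+2\kappa_N\phi_N(u,v)$. Note that $\delta=o(N^{-1/3})$, $\ell=o(N^{-2/3})$ and $\kappa_N\ge c$. The third term in \eqref{eq:microG} is exactly $2\kappa_Nv/u$.

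In any sector $|\arg\zeta|\le\pi-\epsilon$ we have $|d_j+\zeta|\ge cd_j$. So by \eqref{eq:sums}, for $|v|<2$, the last term in \eqref{eq:microG} is $O(\delta N^{4/3}|\zeta|)=o(N|\zeta|)$, and
\[
\sum_{j\ge2}\log(1+\zeta/d_j)=N\zeta(1+o(1))+O(N^{4/3}|\zeta|^2).
\]
Hence $\phi_N\to u+v/u$ locally uniformly for $u\in\CC\setminus(-\infty,0]$.

It remains to bound $\phi_N$ on the rays $\arg u=\pm2\pi/3$. If $\zeta'$ lies on one of them and $\re\zeta'=-y$, then $|1+\zeta'|^2=1-2y+4y^2\ge e^{-2y}$. Thus $\log|1+\zeta/d_j|\ge\re\zeta/d_j$, which gives
\[
\re\phi_N\le-(\tfrac12-o(1))|u|+2/|u|
\]
along the whole of both rays. Along a subsequence, either $\kappa_N$ has a finite positive limit, or $\kappa_N\to\infty$ and $|w_N|=\delta$. The Bessel case of Lemma \ref{lem:model} shows that $w_N$ is real, which is a contradiction. By Lemma \ref{lem:sums}, we obtain the following.

\begin{theorem}\label{thm:micro}
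Let $0<T<1$ and $\epsilon_N\to0$. A.a.s., every zero of $\cZ_N$ with $|h|\le\epsilon_NN^{-1/6}$ is purely imaginary.
\end{theorem}

\subsection{Matching with $h\sim N^{-1/2}$}

If $\delta=1/N$, the limit in Lemma \ref{lem:model} is a multiple of $\cosh(2\kappa_N\sqrt v)$, which is the factor \eqref{eq:cosh}. So the zeros seen at the scale $N^{-1/2}$ are exactly imaginary, and this persists at all scales below $N^{-1/6}$.

\section{Macroscopic and mesoscopic external fields: $|h|\gg N^{-1/6}$}\label{sec:macro}

\subsection{Setup}

We treat two regimes together, in the notation of \eqref{eq:U}.
\begin{itemize}
\item[(I)] $T>0$, $\rho=1$, and $w\notin\R\cup\partial D_T$ is fixed.
\item[(II)] $T<1$, $N^{-1/3}\ll\rho\ll1$, and $w=\rho v$ for a fixed $v$ with $\re v\ne0$ and $\im v\ne0$.
\end{itemize}
Our goal is to show that
\begin{equation}\label{eq:goal}
\frac{\log|Z_N(w)|-N\Psi(w)}{N\rho^2}\to0\qquad\text{in probability.}
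\end{equation}
Since $N\eta\rho^2\ge N^{1/3}$, factors that are polynomial in $N$ will be negligible throughout.

Let $s=rx$ be the admissible point of $w$, and write $\Gamma=\Gamma(w)$. By Lemma \ref{lem:minimax} and \eqref{eq:small}, we have
\begin{equation}\label{eq:basic}
r,\mu\ge c,\qquad|w|+a+|1-s|\le C\rho .
\end{equation}
Moreover, either $w\notin D_T$, $a=0$ and $1-r\asymp\rho$, or else $w\in D_T$, $r=1$, $a\asymp\rho$ and $|\im x|\asymp\rho$.

We use the loop
\[
s_\theta=s\,e^{\ii\theta-t(\theta)},\qquad t(\theta)=\eta\max\{\rho,|\theta|\},\qquad|\theta|\le\pi .
\]
It satisfies $1-|s_\theta|\ge ct(\theta)$ and $\rho+|1-s_\theta|\le C\max\{\rho,|\theta|\}$. So for large $N$ the loop and its tails lie in $\cU$. By \eqref{eq:dist}, the image of the loop avoids $J$ and therefore surrounds it.

The function $-s'G'(s')$ equals $a$ at $s'=s$ and is Lipschitz for $c\le|s'|\le1$. Together with \eqref{eq:circle}, this gives
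\[
\re G(s_\theta)\le\Gamma-c\theta^2+t(\theta)\big(a+C|\theta|+Ct(\theta)\big).
\]
Now use $t(\theta)\le\eta(\rho+|\theta|)$, $a\le C\rho$, and $C\eta\rho|\theta|\le\frac c4\theta^2+C'\eta^2\rho^2$. With new constants, we obtain
\begin{equation}\label{eq:loop}
\re G(s_\theta)\le\Gamma+a\eta\rho-c\theta^2+C\eta^2\rho^2 .
\end{equation}
This estimate used only \eqref{eq:basic}. By Lemma \ref{lem:approx}, a.a.s.
\begin{equation}\label{eq:noise}
\sup_{s'\in\cU}|\cG[s']-G(s')|\le C\eta^2\rho^2 .
\end{equation}
The loop meets the negative axis at a point with $|\theta|\ge\pi/2$. By \eqref{eq:tail} and \eqref{eq:loop}, the tails contribute $O(e^{N(\Gamma-c)/2})$. This remains true after any $o(1)$ change of the exponent, so we ignore the tails below.

\subsection{Analysis outside $D_T$}

Here $a=0$. By \eqref{eq:loop} and \eqref{eq:noise}, the part $|\theta|\ge\rho$ of the loop contributes $O(e^{N(\Gamma-c\rho^2)/2})$. On the rest, put $s'=se^{-\eta\rho-\rho u}$ with $u\in\ii[-1,1]$. Since $1-r\asymp\rho$, a fixed neighborhood of this segment is mapped into $\cU$.

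On that neighborhood, $\rho^{-2}(\cG[s']-G(s))$ converges uniformly. The limit is $G(se^{-u})-G(s)$ in regime (I). It is $(\beta-1)u^2$ in regime (II), by \eqref{eq:Gp} and \eqref{eq:small}. In both cases its real part has a unique, nondegenerate maximum on the segment, at the critical point $u=0$. The amplitude $\rho^{-2}\dd z/\dd u=(1/s'-s')/\rho$ converges to a function that is nonzero at $u=0$. Lemma \ref{lem:saddle}(a), with $\kappa_N=N\rho^2/2$, gives \eqref{eq:goal}.

\subsection{Analysis inside $D_T$}

Here $s=x$ lies on the unit circle and is not a critical point of $G$.

\subsubsection*{Freeing one weight}

Let $E=x+\bar x$, so that $E>0$ and $2-E\asymp\rho^2$. The interval $[E-\eta^2\rho^2,E)$ has semicircle mass at least $c\eta^2\rho^3$. At its endpoints, \eqref{eq:count} gives $\E|A|\le C\eta^{12}\rho^3$. Hence, a.a.s., the eigenvalue $\lambda_j$ nearest to $E$ satisfies
\begin{equation}\label{eq:near}
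|\lambda_j-E|\le\eta^2\rho^2 .
\end{equation}
The index $j$ depends only on the eigenvalues. So $n_j$ is a standard Gaussian conditionally on the eigenvalues and the other $n_i$.

Let $\cG^0$ be $\cG$ with $n_j^2$ replaced by $0$. By \eqref{eq:dist}, the term removed from $m_N$ is at most $Cn_j^2\eta^{20}\rho$ on $\cU$. Thus, a.a.s., the spectrum lies in $J$, \eqref{eq:near} holds, and \eqref{eq:noise} holds for $\cG^0$. This event does not involve $n_j$, and we work on it. Define
\[
\Theta=a\eta\rho\asymp\eta\rho^2,\qquad\kappa_N=\frac{N\Theta}2,\qquad\psi(z)=-\frac{\eta\rho(x-\bar x)}{z-\lambda_j},\qquad
f(\tau)=\frac1{2\pi\ii}\int e^{\frac N2(\cG^0+\tau\Theta\psi)}\,\dd z,
\]
where the integral is over our loop and its tails. The function $f$ is entire, and
\begin{equation}\label{eq:Zf}
Z_N(w)=C_Nf(n_j^2/b_*),\qquad b_*:=-\frac{N\Theta\eta\rho(x-\bar x)}{\beta w},\qquad|b_*|\asymp R\eta^2\to\infty .
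\end{equation}

\subsubsection*{An upper bound}

At a point $s'$ of the contour we have $|z-E|=|s'-x||s'-\bar x|/|s'|$. Both factors in the numerator are at least $c\eta\rho$, and the larger one is at least $|\im x|\ge c\rho$. So $|z-E|\ge c\eta\rho^2$, and \eqref{eq:near} gives $|z-\lambda_j|\ge|z-E|/2$. Hence
\begin{equation}\label{eq:psi}
|\psi|\le\frac{C\eta\rho}{\min\{|s'-x|,|s'-\bar x|\}}\le C .
\end{equation}
Combining this with \eqref{eq:loop} and \eqref{eq:noise}, we obtain
\begin{equation}\label{eq:fup}
|f(\tau)|\le e^{N\Gamma/2+C\kappa_N}\qquad\text{for }|\tau|\le2 .
\end{equation}

\subsubsection*{A saddle point at $\tau=1$}

Put $s'=xe^{-\eta\rho u}$. For $u$ in a compact subset of $\{\re u>0\}$ and $N$ large, we have $s'\in\cU$ and
\[
G(s')=G(x)+\Theta u+O(\eta^2\rho^2),\qquad z-\lambda_j=-\eta\rho(x-\bar x)u+O(\eta^2\rho^2).
\]
Therefore, locally uniformly,
\[
\frac{\cG^0+\Theta\psi-G(x)}\Theta\to u+\frac1u,\qquad-\frac1{\eta\rho(x-\bar x)}\frac{\dd z}{\dd u}\to1 .
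\]
For a fixed $K$, the part $|\theta|\le K\eta\rho$ of the loop is the segment $u=1+\ii y$, $|y|\le K$. On it, $\re(u+1/u)=1+1/(1+y^2)$. This has a unique, nondegenerate maximum, equal to $2$, at the critical point $u=1$.

The rest of the loop is lower. Choose $c_0>0$ so small that $|s_\theta-\bar x|\ge c\rho$ for $|\theta|\le c_0\rho$. For $K\eta\rho\le|\theta|\le c_0\rho$, the bound \eqref{eq:psi} gives $|\psi|\le C/K\le1/2$ if $K$ is large. There \eqref{eq:loop} and \eqref{eq:noise} give
\[
\re(\cG^0+\Theta\psi)\le\Gamma+(\tfrac32+o(1))\Theta .
\]
For $|\theta|\ge c_0\rho$, the term $-c\theta^2$ in \eqref{eq:loop} dominates, and the real part is at most $\Gamma$. Lemma \ref{lem:saddle}(a) now applies to any sequence of samples in our event. It gives $\log|f(1)|=N\Gamma/2+(2+o(1))\kappa_N$. In particular, for large $N$,
\begin{equation}\label{eq:flow}
|f(1)|\ge e^{N\Gamma/2}.
\end{equation}

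\subsubsection*{Returning to the true weight}

Condition on the eigenvalues and on the $n_i$ with $i\ne j$. Apply Lemma \ref{lem:small} to $f$ divided by the right side of \eqref{eq:fup}. By \eqref{eq:flow}, \eqref{eq:Zf} and Markov's inequality, the ratio
\[
\frac{\log|f(n_j^2/b_*)|-N\Gamma/2}{\kappa_N\log R}
\]
is bounded in probability. Since $\kappa_N\log R\asymp N\rho^2R^{-1/24}\log R=o(N\rho^2)$, this proves \eqref{eq:goal}.

\subsection{The zeros}

In regime (I), let $U_N(w)=N^{-1}\log|Z_N(w)|$ and $U=\Psi$. In regime (II), let
\[
U_N(v)=\frac{\log|Z_N(\rho v)|-N\Psi(0)-\frac12N\beta\rho\re v}{N\rho^2},\qquad U(v)=\frac{(\im v)^2-(\re v)_+^2}{8T(1-T)} .
\]
The functions $U_N$ are subharmonic. By \eqref{eq:goal} and \eqref{eq:Psismall}, they converge to $U$ in probability at almost every point.

They are also a.a.s.\ bounded above, by a constant, on each compact set. In regime (I) this follows from $|\cZ_N(h)|\le\exp(\beta N\|M\|/2+\beta|h|\sqrt N\|\bg\|)$. In regime (II), use the loop associated with $w=0$, for which \eqref{eq:basic} and hence \eqref{eq:loop} hold. For $|w|\le K\rho$ we have
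\[
|G(s_\theta;w)-G(s_\theta;0)-\beta w|\le C\rho(\rho+|\theta|),
\]
and \eqref{eq:noise} holds uniformly in such $w$. So $\re\cG\le\Gamma(0)+\beta\re w+C\rho^2$ on the loop, which gives the bound.

By Fubini's theorem, every subsequence has a further subsequence along which, almost surely, $U_N\to U$ almost everywhere and the $U_N$ are locally uniformly bounded above. A sequence of subharmonic functions with such upper bounds either tends to $-\infty$ locally uniformly or has a subsequence converging in $L^1_{\rm loc}$ \cite[Theorem 4.1.9]{Hor}. It follows that $U_N\to U$ in $L^1_{\rm loc}$ in probability.

The normalized counting measure of the zeros is $\frac1{2\pi}\Delta U_N$, so it converges vaguely in probability to $\frac1{2\pi}\Delta U$. Using Lemma \ref{lem:laplace}, we obtain the following two results.

\begin{theorem}\label{thm:macro}
Let $T>0$. Then $N^{-1}\log|Z_N|\to\Psi$ in probability, both at each point of $\CC\setminus(\R\cup\partial D_T)$ and in $L^1_{\rm loc}(\CC)$. Moreover,
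\[
\frac1N\sum_{w:\,Z_N(w)=0}\delta_w\to\nu_T\qquad\text{vaguely, in probability.}
\]
Here $\Psi$ and $\nu_T$ are given by \eqref{eq:Psi} and \eqref{eq:nu}.
\end{theorem}

\begin{theorem}\label{thm:meso}
Let $0<T<1$, $\rho\to0$ and $N^{1/3}\rho\to\infty$. Then
\[
\frac1{N\rho^2}\sum_{w:\,Z_N(w)=0}\delta_{w/\rho}\to\frac{\mathbf 1_{\{\re v<0\}}}{8\pi T(1-T)}\,\dd^2v\qquad\text{vaguely, in probability.}
\]
In particular, let $N^{-1/6}\ll h_N\ll1$. The number of zeros of $\cZ_N$ in the disc $|h|\le h_N$, divided by $Nh_N^4$, tends to $1/(8T(1-T))$ in probability. The fraction of these zeros that are purely imaginary tends to $0$ in probability.
\end{theorem}

\begin{remark}
For $T>1$, the support of $\nu_T$ is $(-\infty,w_*]$, by \eqref{eq:wstar}. The first case in Section \ref{sec:LY} excludes zeros near any real $w>w_*$. Hence the zeros of $\cZ_N$ nearest to the origin converge in probability to the Yang--Lee edges $\pm\ii\sqrt{|w_*|}$.
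\end{remark}

\subsection{Matching with $|h|\ll N^{-1/6}$}

Let $T<1$, and let $h_N^*$ be the smallest modulus of a non-imaginary zero of $\cZ_N$, with $h_N^*=\infty$ if there is none. Take any sequence $K_N\to\infty$. Theorem \ref{thm:micro} shows that a.a.s.\ $N^{1/6}h_N^*\ge1/K_N$. Theorem \ref{thm:meso}, with $h_N=N^{-1/6}\min\{K_N,\log N\}$, shows that a.a.s.\ $N^{1/6}h_N^*\le K_N$. Since $K_N$ may grow arbitrarily slowly, we conclude the following.

\begin{theorem}\label{thm:first}
For $0<T<1$,
\[
\lim_{K\to\infty}\liminf_{N\to\infty}\PP\big(K^{-1}\le N^{1/6}h_N^*\le K\big)=1 .
\]
\end{theorem}

The exponent can be guessed by counting. The factor \eqref{eq:cosh} has about $N^{1/2}|h|$ zeros of modulus at most $|h|$, while the lobes contain about $N|h|^4$. The two counts agree at $|h|\sim N^{-1/6}$.

We expect $N^{1/6}h_N^*$ to converge in law to a function of the GOE Airy point process and the weights $n_i^2$, but we have not proved this. At $T=1$, Theorem \ref{thm:LY} shows that any non-imaginary zeros tend to the origin. We have not determined whether such zeros exist.

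\subsection{Matching with real $h$}

For $w=h^2>0$, the equation $W(s)=h^2$ is the critical point equation of \cite[Section 5.2]{BCLW}, with $\gamma_0=s+1/s$, and $T\Psi(h^2)$ is the limiting free energy found there. When $T<1$ we have $W'(1)\ne0$, so this free energy continues analytically through $h=0$.

By \eqref{eq:Psismall}, the true limit $\Psi$ exceeds the real part of the corresponding continuation by $(\re h^2)^2/(8T(1-T))+O(|h|^6)$ when $\re h^2<0$. The continuation fails because its saddle point leaves the unit disc, that is, it passes through the spectrum. This is why the lobes do not appear as singularities of the formula for real fields.

\appendix

\section{Two saddle point lemmas}\label{app:saddle}

We call a holomorphic function \emph{real} if it commutes with complex conjugation.

Let $\cC$ be a compact, piecewise smooth arc, and let $\kappa_N\to\infty$. Let $\phi_N(u,v)\to\phi(u,v)$ and $b_N(u)\to b(u)$ be holomorphic functions converging uniformly on a neighborhood of $\cC\times\{v_0\}$. Let $m=\max_\cC\re\phi(\cdot,v_0)$, and consider
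\begin{equation}\label{eq:IN}
I_N(v)=\frac1{2\pi\ii}\int_\cC b_N(u)e^{\kappa_N\phi_N(u,v)}\,\dd u+E_N(v),
\end{equation}
where $E_N$ is holomorphic and $O(e^{\kappa_N(m-c)})$ on a fixed neighborhood of $v_0$. A \emph{pass} is a smooth interior point of $\cC$ at which $\partial_u\phi(\cdot,v_0)=0$, $b\ne0$, and $\re\phi(\cdot,v_0)$ has a negative second derivative along $\cC$. In Section \ref{sec:macro} the functions do not depend on this parameter $v$.

\begin{lemma}\label{lem:saddle}
\textup{(a)} Suppose that $m$ is attained only at a pass $u_0$. Then, uniformly on a disc $B$ about $v_0$, we have $\kappa_N^{-1}\log|I_N|\to\re\Phi$. Here $\Phi$ is holomorphic, $\Phi(v_0)=\phi(u_0,v_0)$ and $\Phi'(v_0)=\partial_v\phi(u_0,v_0)$. In particular, $I_N$ has no zeros in $B$ for large $N$.

\textup{(b)} Suppose that $v_0$, $\phi_N$, $b_N$ and $E_N$ are real, and that conjugation maps $\cC$ to itself with the orientation reversed. Suppose that $m$ is attained only at two passes $u_0\ne\bar u_0$, and that $\partial_v\phi(u_0,v_0)\notin\R$. Then, for large $N$, all zeros of $I_N$ in a fixed disc about $v_0$ are real.
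\end{lemma}

\begin{proof}
(a) For $v$ in a small disc $B$ and $N$ large, $\partial_u\phi_N(\cdot,v)$ has a unique zero $u_N(v)$ near $u_0$. It converges uniformly to the corresponding zero $u(v)$ of $\partial_u\phi(\cdot,v)$. Put $\Phi(v)=\phi(u(v),v)$.

Replace a short piece of $\cC$ around $u_0$ by a segment centered at $u_N(v)$ and parallel to the tangent at $u_0$, and reconnect its ends. Choose the segment short and then $B$ small. Then $\re\phi_N$ is uniformly strictly concave along the segment, and on the rest of the arc it is at most $\re\phi_N(u_N(v),v)-c$. Rescaling the segment by $\kappa_N^{1/2}$ and using dominated convergence, we find
\[
I_N(v)=\kappa_N^{-1/2}e^{\kappa_N\phi_N(u_N(v),v)}(q(v)+o(1))
\]
uniformly on $B$, where $|q|$ is bounded above and away from zero. The claim follows.

(b) Let $J_N$ be the integral over the half of $\cC$ that contains $u_0$, plus $E_N/2$. Then $I_N(v)=J_N(v)+\overline{J_N(\bar v)}$. By (a), the harmonic functions $\kappa_N^{-1}\log|J_N|$ converge to $\re\Phi$, and hence so do their derivatives. Since $\im\Phi'(v_0)\ne0$, the modulus $|J_N|$ is strictly monotone in $\im v$ on a fixed disc about $v_0$, for large $N$. A zero of $I_N$ satisfies $|J_N(v)|=|J_N(\bar v)|$, so it must be real.
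\end{proof}

The next lemma covers two model integrals:
\[
\text{Airy: }\ \phi=vu-u^3/3,\ \ b=1,\ \ \Omega=\CC;\qquad\quad\text{Bessel: }\ \phi=u+v/u,\ \ b=u^{-1/2},\ \ \Omega=\CC\setminus(-\infty,0].
\]

\begin{lemma}\label{lem:model}
For $|v|<2$, let $I_N$ be given by \eqref{eq:IN} with real holomorphic $\phi_N$, $b_N$ and $E_N$. Let the contour consist of the arc $\{e^{\ii\theta}:|\theta|\le2\pi/3\}$ and the rays $\{te^{\pm2\pi\ii/3}:1\le t<t_N\}$, where $t_N\le\infty$ and $t_N\to\infty$. Assume that:
\begin{itemize}
\item $\phi_N\to\phi$ and $b_N\to b$ locally uniformly for $u\in\Omega$ and $|v|<2$;
\item $|b_N|\le C$ and $\re\phi_N\le-c|u|$ on the part of the rays where $|u|\ge C$;
\item $\kappa_N^{-1}\log\sup|E_N|\to-\infty$.
\end{itemize}
Let $I_N(v_N)=0$ with $|v_N|\le1$. Suppose that either $\kappa_N\to\kappa\in(0,\infty)$, or $\kappa_N\to\infty$ and $|v_N|=1$. Then $v_N$ is real for all large $N$.
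\end{lemma}

\begin{proof}
It is enough to consider subsequences along which $v_N\to v_0$. If $\kappa_N\to\kappa$, then by dominated convergence $I_N$ converges locally uniformly to
\[
\kappa^{-1/3}\Ai(\kappa^{2/3}v)\qquad\text{or}\qquad(\pi\kappa)^{-1/2}\cosh(2\kappa\sqrt v),
\]
respectively. Both limits have only real, simple zeros. By Hurwitz's theorem, $v_0$ is real and $I_N$ has exactly one zero near it. Since $\bar v_N$ is also a zero, $v_N$ is real.

Now let $\kappa_N\to\infty$, so that $|v_0|=1$. The distant parts of the rays can be absorbed into $E_N$, and any bounded part of the contour can be deformed within $\Omega$. It remains to find contours to which Lemma \ref{lem:saddle} applies.

Suppose first that $v_0=e^{2\ii\alpha}$ with $|\alpha|<\pi/2$. In the Bessel case we keep the contour. On the arc, $\re\phi=2\cos\alpha\cos(\theta-\alpha)$, which has a pass at $\theta=\alpha$. On each ray, $\re\phi$ has the form $-t/2+c_\pm/t$, which is either decreasing or negative. In the Airy case we use the vertical line through $u_0=-e^{\ii\alpha}$, on which
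\[
\re\phi(u_0+\ii t)=\re\phi(u_0)-t^2\cos\alpha .
\]
At a large height we move horizontally to the left until we reach the rays. The function $\re\phi$ decreases along these horizontal pieces, where $\re(v_0-u^2)>0$, and then along the rays. In both cases Lemma \ref{lem:saddle}(a) excludes zeros near $v_0$.

Finally, suppose that $v_0=-1$. With $u=u_1+\ii u_2$,
\[
\re\phi=-u_1(1+u_1^2/3-u_2^2)\quad\text{(Airy)},\qquad\re\phi=u_1(1-|u|^{-2})\quad\text{(Bessel)}.
\]
Take the straight segment from $1/2$ through $\ii$ to $-1/2+2\ii$, continue horizontally to the upper ray, and add the mirror image. In both cases $\re\phi<0$ on this contour, except at $\pm\ii$. These two points are passes, because they are critical points and $\re\phi(\ii+t(\ii-1/2))=-t^2+O(t^3)$. The derivative $\partial_v\phi$ is purely imaginary and nonzero there, so Lemma \ref{lem:saddle}(b) applies.
\end{proof}

\section{A small value estimate}

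The following is a version of the classical minimum modulus principle.

\begin{lemma}\label{lem:small}
Let $f$ be holomorphic on $|\tau|<2$, with $|f|\le1$ and $f(1)\ne0$. Let $n$ be a standard Gaussian, and let $b_*\in\CC$ satisfy $|b_*|\ge2$. Then, with an absolute constant $C$,
\[
\E\Big[\mathbf 1_{\{n^2\le|b_*|\}}\log\frac1{|f(n^2/b_*)|}\Big]\le C\log|b_*|\,\log\frac1{|f(1)|}.
\]
\end{lemma}

\begin{proof}
Let $\tau_k$ be the zeros of $f$, and let $g(\tau,\tau')=\log\big|\frac{4-\tau\overline{\tau'}}{2(\tau-\tau')}\big|$ be the Green function of the disc. The Riesz decomposition gives $-\log|f|=H+\sum_kg(\cdot,\tau_k)$, with $H\ge0$ harmonic. It is enough to prove the inequality for each term separately.

The function $H$, and the terms with $|\tau_k|\ge3/2$, are nonnegative and harmonic on $|\tau|<3/2$. By Harnack's inequality, on $|\tau|\le1$ each of them is at most $C$ times its value at $1$.

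If $|\tau_k|<3/2$, then $g(1,\tau_k)\ge c$, and
\[
g(n^2/b_*,\tau_k)\le\log(4|b_*|)+\log^+\frac1{|n^2-b_*\tau_k|}.
\]
The last term has bounded expectation. Indeed, if $y^2=b_*\tau_k$, then $|n^2-b_*\tau_k|=|n-y||n+y|$, and $n$ has a bounded density.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{BCLW} J. Baik, E. Collins-Woodfin, P. Le Doussal and H. Wu, Spherical spin glass model with external field, \emph{J. Stat. Phys.} 183 (2021); arXiv:2010.06123.
\bibitem{BL} J. Baik and J. O. Lee, Fluctuations of the free energy of the spherical Sherrington--Kirkpatrick model, \emph{J. Stat. Phys.} 165 (2016), 185--224.
\bibitem{BHLLR} F. Bencs, B. Huang, D. Z. Lee, K. Liu and G. Regts, On zeros and algorithms for disordered systems: mean-field spin glasses, preprint (2025).
\bibitem{CW} E. Collins-Woodfin, Overlaps of a spherical spin glass model with microscopic external field, \emph{Electron. J. Probab.} 26 (2021).
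\bibitem{CWL} E. Collins-Woodfin and H. G. Le, Free energy fluctuations of SSK along the non-monotonic critical-external-field curve, arXiv:2612.39315.
\bibitem{EYY} L. Erd\H{o}s, H.-T. Yau and J. Yin, Rigidity of eigenvalues of generalized Wigner matrices, \emph{Adv. Math.} 229 (2012), 1435--1515.
\bibitem{FR} P. J. Forrester and E. M. Rains, Interrelationships between orthogonal, unitary and symplectic matrix ensembles, in \emph{Random Matrix Models and Their Applications}, MSRI Publ. 40 (2001), 171--207.
\bibitem{FL} Y. V. Fyodorov and P. Le Doussal, Topology trivialization and large deviations for the minimum in the simplest random optimization, \emph{J. Stat. Phys.} 154 (2014), 466--490.
\bibitem{GT} F. G\"otze and A. Tikhomirov, The rate of convergence for spectra of GUE and LUE matrix ensembles, \emph{Cent. Eur. J. Math.} 3 (2005), 666--704.
\bibitem{Hor} L. H\"ormander, \emph{The Analysis of Linear Partial Differential Operators I}, Springer, 1983.
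\bibitem{Kiv} P. Kivimae, Critical fluctuations for the spherical Sherrington--Kirkpatrick model in an external field, preprint (2019).
\bibitem{KN} A. Klimovsky and T. H. Nguyen, The spherical Sherrington--Kirkpatrick model at complex temperatures: phase diagram and zero density, arXiv:2612.22599.
\bibitem{KTJ} J. M. Kosterlitz, D. J. Thouless and R. C. Jones, Spherical model of a spin-glass, \emph{Phys. Rev. Lett.} 36 (1976), 1217--1220.
\bibitem{KF} D. A. Kurtze and M. E. Fisher, The Yang--Lee edge singularity in spherical models, \emph{J. Stat. Phys.} 19 (1978), 205--218.
\bibitem{LS} B. Landon and P. Sosoe, Fluctuations of the overlap at low temperature in the 2-spin spherical SK model, arXiv:1905.03317.
\bibitem{LSfield} B. Landon and P. Sosoe, Fluctuations of the 2-spin SSK model with magnetic field, preprint (2020).
\bibitem{LY} T. D. Lee and C. N. Yang, Statistical theory of equations of state and phase transitions II, \emph{Phys. Rev.} 87 (1952), 410--419.
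\bibitem{MMNOS} Y. Matsuda, M. M\"uller, H. Nishimori, T. Obuchi and A. Scardicchio, Distribution of partition function zeros of the $\pm J$ model on the Bethe lattice, arXiv:1001.4873.
\bibitem{MP} C. Moukarzel and N. Parga, Complex-field zeros of the random-energy model, arXiv:cond-mat/9711012.
\bibitem{OT} T. Obuchi and K. Takahashi, Partition-function zeros of spherical spin glasses and their relevance to chaos, arXiv:1110.0942.
\bibitem{RRV} J. Ram\'irez, B. Rider and B. Vir\'ag, Beta ensembles, stochastic Airy spectrum, and a diffusion, \emph{J. Amer. Math. Soc.} 24 (2011), 919--944.
\bibitem{Tak} K. Takahashi, Replica analysis of partition-function zeros in spin-glass models, arXiv:1101.3658.
\end{thebibliography}

\end{document}
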